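\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newcommand{\one}{\mathbbm 1}
\newcommand{\op}[1]{{}^{o}#1}
\newcommand{\pp}[1]{{}^{p}#1}
\def\reals{\mathbb{R}}
\def\nn{\mathbb{N}}
\def\cl{\mathop{\rm cl}\nolimits}
\def\dom{\mathop{\rm dom}\nolimits}
\def\epi{\mathop{\rm epi}\nolimits}
\def\supp{\mathop{\rm supp}\nolimits}
\def\A{{\cal A}}\def\B{{\cal B}}\def\D{{\cal D}}\def\F{{\cal F}}
\def\G{{\cal G}}\def\K{{\cal K}}\def\M{{\cal M}}\def\O{{\cal O}}
\def\P{{\cal P}}\def\T{{\cal T}}\def\U{{\cal U}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{A section theorem for càdlàg processes\\ and nonconvex integral functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article proves that an optional set which contains the graph of a càdlàg process contains the graph of an adapted càdlàg process. The state space is Polish, and the set need not be convex, closed or regular in time. More precisely, every càdlàg process can be replaced by a mixture of adapted ones that obey the same constraints and have the same conditional laws. This gives interchange rules and conjugate formulas for integral functionals with merely measurable integrands. We also show that every lower semicontinuous local functional of adapted càdlàg processes that is bounded from below is an integral functional, and we compute its conjugate.
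\end{abstract}

\section{Introduction}

Let $(\Omega,\F,(\F_t)_{t\ge0},P)$ be a complete filtered probability space with the usual hypotheses, $T$ a finite horizon and $X$ a Polish space. (The compact interval $[0,\infty]$ is covered by a change of time.) For adapted càdlàg processes $y$ with values in $X$, consider
\begin{equation}\label{eq:F}
\hat F(y)=E\left[\int h(y)d\mu+\int\tilde h(y_-)d\tilde\mu\right]+\delta_{\D(S,\tilde S)}(y).
\end{equation}
The integrand $h$, the random measure $\mu$ and the set-valued mapping $S$ are optional, while $\tilde h$, $\tilde\mu$ and $\tilde S$ are predictable. The last term is zero if, almost surely, $y_t\in S_t$ and $y_{t-}\in\tilde S_t$ for all $t$, and it is $+\infty$ otherwise.

Perkkiö and Treviño-Aguilar \cite{pt18} introduced these functionals for convex data on $\reals^d$ and computed their conjugates, continuing \cite{roc71,pp18d}. They optimize path by path and then restore adaptedness with the optional projection. The projection averages values, so this step depends on convexity. We show that the passage from paths to adapted processes needs nothing but measurability.

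The main result is Theorem~\ref{thm:main}. Let $z$ be a càdlàg process, not necessarily adapted, with $z\in S$ and $z_-\in\tilde S$. Then there are adapted càdlàg processes $y^r$, $r\in[0,1]$, that all satisfy the same constraints, and for which
\[
\int_0^1h(y^r)dr=\op{[h(z)]},\qquad\int_0^1\tilde h(y^r_-)dr=\pp{[\tilde h(z_-)]}
\]
for all nonnegative $h$ and $\tilde h$. In particular,
\begin{quote}
\emph{an optional subset of $\Omega\times[0,T]\times X$ that contains the graph of some càdlàg process contains the graph of an adapted càdlàg process.}
\end{quote}
The optional section theorem selects one point from an arbitrary optional set. Here a whole path is selected, and the set is just as arbitrary. The statement fails for progressive sets and for continuous paths, and no nonanticipative rule achieves it for all paths at once; see Section~\ref{sec:ex}.

The second main result, Theorems~\ref{thm:local} and~\ref{thm:conj}, describes the class \eqref{eq:F} intrinsically. A lower semicontinuous functional with infimum zero has this form if and only if it is additive under pasting of processes along stochastic intervals. Its integrands can be chosen so that the conjugate formula of \cite[Theorem~13]{pt18} holds, without the convexity, selection and compatibility assumptions made there. Representations of this kind are known on $L^p$ \cite{hu77}, on spaces of measures \cite{bv88} and on Sobolev spaces \cite{ddv94}.

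Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:mix} writes an adapted càdlàg process of probability measures as the law of a mixture of adapted càdlàg processes. For a deterministic process, this is the theorem of Blumenthal and Corson \cite{bc70} on the split interval. As in Michael's zero-dimensional selection theorem \cite{mic56}, the freedom to jump takes the place of convexity. Mixtures of adapted processes also appear in \cite{bl18}, in the study of couplings that are already causal.

This construction respects closed constraints only. Section~\ref{sec:close} removes the restriction by enlarging the state space until the supports of the conditional laws lie inside the constraint. The underlying idea is to follow a scenario that agrees with the observed past, as in Galmarino's test and in the predictor of Hardin and Taylor \cite{ht08}. The difficulty is to keep the scenario on the correct side of each jump.

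Section~\ref{sec:sel} proves the main theorem and deduces Castaing representations by adapted càdlàg selections. The deterministic convex case was characterized in \cite{pt22}. Interchange rules are given in Section~\ref{sec:ir} and local functionals are treated in Section~\ref{sec:local}.

\section{Constraints and conditional laws}\label{sec:pre}

Let $\rho$ be a complete metric on $X$, and $D$ the Polish space of càdlàg paths $[0,T]\to X$ with the Skorokhod topology. The maps $(t,x)\mapsto x_t$ and $(t,x)\mapsto x_{t-}$ are Borel. A \emph{raw} process is a $D$-valued random variable. Statements about left limits refer to $t\in(0,T]$. We write $\O$ and $\P$ for the optional and predictable $\sigma$-algebras, $\op{v}$ and $\pp{v}$ for the projections of $v$, and ``a.s.e.''\ for ``outside an evanescent set''.

A \emph{constraint} is a pair $(S,\tilde S)$ of set-valued mappings from $\Omega\times[0,T]$ to $X$ whose graphs belong to $\O\otimes\B(X)$ and $\P\otimes\B(X)$, respectively. Put
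\[
D(S,\tilde S)(\omega):=\{x\in D\mid x_t\in S_t(\omega),\ x_{t-}\in\tilde S_t(\omega)\ \forall t\}.
\]
A \emph{selection} is a raw process that belongs to $D(S,\tilde S)$ almost surely. The constraint is \emph{closed} if its values are closed and, for each open $O$, the set $\{S\cap O\ne\emptyset\}$ is optional and $\{\tilde S\cap O\ne\emptyset\}$ is predictable. An \emph{optional integrand} is an $\O\otimes\B(X)$-measurable function with values in $[0,\infty]$. It is \emph{normal} if its epigraphical mapping is closed-valued and optional in the sense just described. Predictable integrands are defined in the same way.

We use the standard results of the general theory of processes from \cite{dm78,dm82}, in particular the optional and predictable section theorems. By \emph{measurable selection} we mean that, for Polish $Z$, a set in $\F\otimes\B(Z)$ has a measurable projection on $\Omega$ and a measurable section over that projection.

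Given a raw process $z$ and $\epsilon>0$, let $U_0=0$ and
\[
U_{l+1}=\inf\{t\in(U_l,T]\mid\rho(z_t,z_{U_l})>\epsilon\},\qquad\inf\emptyset:=\infty.
\]
On each path only finitely many $U_l$ are finite. The \emph{step approximation}, which equals $z_{U_l}$ on $[U_l,U_{l+1})$, is within $\epsilon$ of $z$ and is adapted if $z$ is.

Let $\Pi(X)$ be the space of probability measures on $X$ with the weak topology. The following lemma is well known; compare \cite{kni75}. We call $\pi$ the \emph{conditional law} of $z$.

\begin{lemma}\label{lem:law}
For a raw process $z$, there is an adapted càdlàg $\Pi(X)$-valued process $\pi$ such that, for all optional integrands $h$ and predictable integrands $\tilde h$,
\begin{equation}\label{eq:law}
\int h\,d\pi=\op{[h(z)]},\qquad\int\tilde h\,d\pi_-=\pp{[\tilde h(z_-)]}\qquad\text{a.s.e.}
\end{equation}
\end{lemma}
\begin{proof}
Embed $X$ as a Borel subspace of a compact metric space $\bar X$. For $f\in C(\bar X)$, the process $\op{[f(z)]}$ is càdlàg with left limits $\pp{[f(z_-)]}$; see \cite[VI.47]{dm82} and \cite[Lemma~4]{pp18b}. Let $f$ run through a countable dense rational subspace containing $1$. The Riesz theorem gives an adapted càdlàg $\Pi(\bar X)$-valued $\pi$ that satisfies \eqref{eq:law} for these $f$. The monotone class theorem extends \eqref{eq:law} to all integrands. In particular, $\pi$ and $\pi_-$ are carried by $X$ a.s.e. Since $\Pi(X)$ is a topological subspace of $\Pi(\bar X)$, it remains to redefine $\pi$ on a null set.
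\end{proof}

\section{Mixtures of adapted processes}\label{sec:mix}

The constructions in this section work on any measurable space $\Omega'$ with a right-continuous filtration $(\G_t)$. No probability is needed. A \emph{mixture} is a càdlàg process $y^r_t(\omega)$ on $[0,1]\times\Omega'$ adapted to the filtration $\bigcap_{s>t}\B([0,1])\otimes\G_s$. It is jointly measurable, and each $y^r$ is adapted to $(\G_t)$. The parameter $r$ has the Lebesgue measure $\lambda$ as its law. We may use $r$ to encode countably many independent uniform parameters.

We begin with a countable state space. Let $\Delta\subset\ell^1$ be the set of probability vectors.

\begin{lemma}\label{lem:disc}
Let $p$ be an adapted càdlàg $\Delta$-valued process. There is an $\nn$-valued mixture $i^r$ such that, for every $\omega$,
\[
\lambda\{r\mid i^r_t=i\}=p_t(i)\quad\forall t,i,\qquad\text{and}\qquad\inf_tp_t(i^r_t)>0\quad\forall r.
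\]
\end{lemma}
\begin{proof}
For $q\in\Delta$, let $\gamma(q)>0$ solve $\sum_i\min\{q(i),\gamma\}=1/2$. The sum is jointly continuous, and it is strictly increasing in $\gamma$ as long as it is below $1$. Hence $\gamma(q)$ is unique and continuous in $q$. Also, $2(q-\gamma(q))^+\in\Delta$. Define stopping times by $\sigma_0=0$ and
\[
\sigma_{k+1}=\inf\{t\in(\sigma_k,T]\mid\|p_t-p_{\sigma_k}\|_1>\gamma(p_{\sigma_k})/2\}.
\]
A càdlàg path has relatively compact range, so $\underline\gamma:=\inf_t\gamma(p_t)>0$, and only finitely many $\sigma_k$ are finite. Let $v_t:=2(p_{\sigma_k}-\gamma(p_{\sigma_k}))^+$ on $[\sigma_k,\sigma_{k+1})$. This is an adapted $\Delta$-valued step process, and
\begin{equation}\label{eq:half}
v_t(i)>0\quad\Longrightarrow\quad p_t(i)\ge v_t(i)/2+\underline\gamma/2.
\end{equation}
Thus $2p-v$ is again adapted, càdlàg and $\Delta$-valued.

Starting from $p^0=p$, let $v^m$ be the step process associated with $p^{m-1}$, and put $p^m=2p^{m-1}-v^m$. Then
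\[
p=\sum_{m\le M}2^{-m}v^m+2^{-M}p^M\quad\forall M,\qquad\text{so}\qquad p=\sum_{m\ge1}2^{-m}v^m.
\]
Let $r$ encode an integer $m$, drawn with probability $2^{-m}$, and an independent uniform $u\in[0,1)$. The step process
\[
i^r_t:=\min\{i\mid v^m_t(1)+\dots+v^m_t(i)>u\}
\]
has the required law. Since $v^m_t(i^r_t)>0$ and $p\ge2^{1-m}p^{m-1}$, the lower bound follows from \eqref{eq:half} applied to $p^{m-1}$.
\end{proof}

\begin{theorem}\label{thm:lift}
Let $Y$ be Polish and $\pi$ an adapted càdlàg $\Pi(Y)$-valued process. There is a $Y$-valued mixture $y^r$ such that, for all $\omega$ and $t$, the laws of $r\mapsto y^r_t$ and $r\mapsto y^r_{t-}$ are $\pi_t$ and $\pi_{t-}$, and
\[
y^r_t\in\supp\pi_t,\qquad y^r_{t-}\in\supp\pi_{t-}\qquad\forall r.
\]
\end{theorem}
\begin{proof}
Fix a complete metric on $Y$. For each $n$, take a continuous partition of unity $(\phi^n_i)_{i\in\nn}$ whose supports $C^n_i$ have diameter at most $2^{-n}$. Starting from $\pi^0=\pi$, we construct $\Pi(Y)$-valued mixtures $\pi^n$ that depend on independent parameters $r_1,\dots,r_n$.

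Given $\pi^{n-1}$, put $p_t(i)=\int\phi^n_i\,d\pi^{n-1}_t$. By Scheffé's lemma, $p$ is càdlàg in $\Delta$. Apply Lemma~\ref{lem:disc} on $[0,1]^{n-1}\times\Omega'$, with the new parameter $r_n$, to get a step process $i^n$. Define
\[
\pi^n_t:=\frac{\phi^n_{i^n_t}\,\pi^{n-1}_t}{p_t(i^n_t)}.
\]
On each path the denominator is bounded away from zero. Thus $\pi^n$ is càdlàg, and the same formula holds for the left limits. Consequently
\[
\supp\pi^n_t\subseteq C^n_{i^n_t}\cap\supp\pi^{n-1}_t,\qquad\supp\pi^n_{t-}\subseteq C^n_{i^n_{t-}}\cap\supp\pi^{n-1}_{t-}.
\]
Moreover, $\int\pi^n_t\,dr_n=\pi^{n-1}_t$.

The nonempty closed sets $\supp\pi^n_t$ decrease to a single point $y^r_t\in\supp\pi_t$, where $r=(r_n)$. Choosing one point in each nonempty $C^n_i$, we see that $y^r$ is a uniform limit of adapted step processes. Hence it is a mixture. Its left limit lies in $C^n_{i^n_{t-}}$, which meets $\supp\pi_{t-}$, for every $n$. Thus $y^r_{t-}\in\supp\pi_{t-}$.

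Finally, $\pi^n_t$ converges to the point mass at $y^r_t$ and has mean $\pi_t$. By dominated convergence, $y^r_t$ has law $\pi_t$, and then $y^r_{t-}$ has law $\pi_{t-}$.
\end{proof}

\section{Closing an optional set}\label{sec:close}

For a set that is not closed, the property $\pi_t(S_t)=1$ says nothing about selections. Indeed, let $X=\reals$, let $t\mapsto x^t$ be a Borel bijection from $[0,T]$ to $D$, and put $S_t=\reals\setminus\{x^t_t\}$. Every atomless measure is carried by every $S_t$, but no càdlàg path stays in $S$. The next theorem therefore has to use the paths of $z$, and not just its conditional law.

\begin{theorem}\label{thm:close}
Let $z$ be a selection of a constraint $(S,\tilde S)$, and let $\pi$ be its conditional law. There are a Polish space $Y$, a continuous map $\kappa:Y\to X$ and an adapted càdlàg $\Pi(Y)$-valued process $\hat\pi$ such that, a.s.e.,
\[
\hat\pi_t\circ\kappa^{-1}=\pi_t,\qquad\kappa(\supp\hat\pi_t)\subseteq S_t,\qquad\kappa(\supp\hat\pi_{t-})\subseteq\tilde S_t.
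\]
\end{theorem}
\begin{proof}
\emph{Step 1: countably many times.} The $\sigma$-algebra $\O$ is generated by the sets $\{\sigma\le t\}$, and $\P$ is generated on $(0,T]$ by the sets $\{\sigma<t\}$, where $\sigma$ is a stopping time. A measurable set depends on only countably many generators. Hence there are stopping times $\sigma_i$ and Borel sets $B,\tilde B\subseteq\{0,1\}^\nn\times X$ with
\begin{equation}\label{eq:code}
\begin{split}
x\in S_t&\iff((\one_{\sigma_i\le t})_i,x)\in B,\\
x\in\tilde S_t&\iff((\one_{\sigma_i<t})_i,x)\in\tilde B.
\end{split}
\end{equation}
Let $U_{n,l}$ and $\zeta_{n,l}$ be the times and the values of the step approximation of $z$ with $\epsilon=2^{-n}$, where $\zeta_{n,l}$ is a fixed point of $X$ if $U_{n,l}=\infty$. Thus
\begin{equation}\label{eq:step}
U_{n,0}=0,\quad\sup_lU_{n,l}=\infty,\quad\rho(z_t,\zeta_{n,l})\le2^{-n}\ \text{ if }\ U_{n,l}\le t<U_{n,l+1}.
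\end{equation}
Let $\U$ be the countable family of all the $\sigma_i$ and $U_{n,l}$.

We split each $U\in\U$ into a part covered by stopping times and a part that avoids them, as in \cite{acj21}. Choose a countable family of stopping times that maximizes the probability that $U\le T$ and $U$ equals one of them. The graph of a stopping time is covered by the graphs of countably many predictable times and one totally inaccessible time. We thus find stopping times $\tau_1\equiv0,\tau_2,\tau_3,\dots$ with two properties. First, each $\tau_j$ with $j\ge2$ is strictly positive and is either predictable or totally inaccessible. Second, if $N_U$ is the least $j$ with $U=\tau_j$, and $N_U=0$ when there is none, then
\begin{equation}\label{eq:avoid}
P(N_U=0,\ U=\tau\le T)=0\quad\text{for all $U\in\U$ and all stopping times $\tau$}.
\end{equation}
Let $I$ be the set of indices of the totally inaccessible $\tau_j$. For the other $j\ge2$, take stopping times $\tau_{j,m}<\tau_j$ that increase to $\tau_j$. Let $\T$ consist of all the $\sigma_i$, $\tau_j$ and $\tau_{j,m}$.

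\emph{Step 2: scenarios.} Collect $z$, the times in $\U\cup\T$, the $N_U$ and the $\zeta_{n,l}$ into one random variable $\xi$. It takes values in a countable product of copies of $D$, $[0,\infty]$, $\{0,1,2,\dots\}$ and $X$. For a point $w$ of this product, denote the coordinates by $z(w)$, $U(w)$, $N_U(w)$ and so on. Call $w$ \emph{admissible} if its coordinates satisfy
\begin{enumerate}
\item[(a)] $((\one_{\sigma_i\le t})_i,z_t)\in B$ and $((\one_{\sigma_i<t})_i,z_{t-})\in\tilde B$ for all $t$;
\item[(b)] the relations \eqref{eq:step} for all $n$, $l$ and $t$;
\item[(c)] $U=\tau_{N_U}$ whenever $N_U>0$, and $\tau_{j,m}<\tau_j$.
\end{enumerate}
The admissible points form a coanalytic, hence universally measurable, set that contains $\xi$ almost surely. By inner regularity, this set contains a sequence of disjoint compact sets that together carry the law of $\xi$. Let $W$ be their topological sum. Then $W$ is Polish, all its points are admissible, and all coordinates are continuous on it. After a change on a null set, $\xi$ is a $W$-valued random variable.

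\emph{Step 3: the space $Y$.} Put $a_t=(\one_{\tau_j\le t})_{j\in I}$. The process
\[
\hat z_t:=(t,\xi,a_t,z_t)
\]
is càdlàg in $Y_0:=[0,T]\times W\times\{0,1\}^I\times X$. Let $\hat\pi$ be its conditional law. Let $Y$ be the set of $(s,w,a,x)\in Y_0$ such that
\begin{align}
U(w)&\ne s\quad\text{for all $U\in\U$ with $N_U(w)=0$},\label{eq:Y1}\\
\tau_j(w)&\ne s\quad\text{for all $j\in I$ with $a(j)=0$}.\label{eq:Y2}
\end{align}
This is a countable intersection of open sets, so it is Polish.

By \eqref{eq:avoid}, $\hat z_\tau\in Y$ almost surely on $\{\tau\le T\}$ for every stopping time $\tau$. By \eqref{eq:avoid} and total inaccessibility, $\hat z_{\tau-}\in Y$ almost surely on $\{0<\tau\le T\}$ for every predictable $\tau$. Lemma~\ref{lem:law} and the section theorems give $\hat\pi(Y)=\hat\pi_-(Y)=1$ a.s.e. After a change on a null set, $\hat\pi$ is therefore càdlàg in $\Pi(Y)$, although $\hat z$ need not be càdlàg in $Y$. From now on, supports are taken in $Y$. The last coordinate map $\kappa:Y\to X$ sends $\hat\pi$ to $\pi$.

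\emph{Step 4: the supports.} Given $\omega$ and $t$, consider the following conditions on $w\in W$:
\begin{align}
\sigma(w)\wedge t&=\sigma(\omega)\wedge t\quad\forall\sigma\in\T,\label{eq:past}\\
\one_{\sigma(w)\le t}&=\one_{\sigma(\omega)\le t}\quad\forall\sigma\in\T.\label{eq:now}
\end{align}
The first is predictable, the second is optional, and both hold for $w=\xi(\omega)$. Applying \eqref{eq:law} to indicator functions, we obtain the following for all $\omega$ outside a null set and all $t$. The measure $\hat\pi_t(\omega)$ is carried by the points $(t,w,a_t(\omega),z_t(w))$ for which $w$ satisfies \eqref{eq:past} and \eqref{eq:now}. The measure $\hat\pi_{t-}(\omega)$ is carried by the points $(t,w,a,z_{t-}(w))$ for which $w$ satisfies \eqref{eq:past}. Fix such $\omega$ and $t$.

A point of $\supp\hat\pi_t(\omega)$ has the form $(t,w,a_t(\omega),x)\in Y$ with
\[
w=\lim w_k,\qquad x=\lim z_t(w_k),
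\]
where each $w_k$ satisfies \eqref{eq:past} and \eqref{eq:now}. By continuity, $w$ satisfies \eqref{eq:past}. We claim that
\begin{equation}\label{eq:tau}
\one_{\tau_j(w)\le t}=\one_{\tau_j(\omega)\le t}\quad\forall j.
\end{equation}
If $\tau_j(\omega)\le t$, then $\tau_j(w_k)\le t$ for all $k$, so $\tau_j(w)\le t$. If $\tau_j(\omega)>t$, then $j\ge2$, and $\tau_j(w)\ge t$ by \eqref{eq:past}. For $j\in I$, equality is excluded by \eqref{eq:Y2}. For $j\notin I$, choose $m$ with $\tau_{j,m}(\omega)\ge t$. Then (c) and \eqref{eq:past} give $\tau_j(w)>\tau_{j,m}(w)\ge t$. This proves \eqref{eq:tau}.

It follows that, for each $U\in\U$,
\begin{equation}\label{eq:U}
\one_{U(w_k)\le t}=\one_{U(w)\le t}\quad\text{for all large $k$}.
\end{equation}
Indeed, if $N_U(w)=0$, then $U(w_k)\to U(w)\ne t$ by \eqref{eq:Y1}. If $N_U(w)=j>0$, then $N_U(w_k)=j$ for large $k$, and both sides equal $\one_{\tau_j(\omega)\le t}$ by (c), \eqref{eq:now} and \eqref{eq:tau}.

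Given $n$, choose $l$ with $U_{n,l}(w)\le t<U_{n,l+1}(w)$. By \eqref{eq:U}, the same inequalities hold at $w_k$ for large $k$. Since $\zeta_{n,l}(w_k)\to\zeta_{n,l}(w)$, property (b) yields $\rho(x,z_t(w))\le2^{1-n}$. Hence $x=z_t(w)$. Next, \eqref{eq:U} and \eqref{eq:now} give $\one_{\sigma_i(w)\le t}=\one_{\sigma_i(\omega)\le t}$ for all $i$. By (a) and \eqref{eq:code}, we conclude that $x\in S_t(\omega)$.

A point of $\supp\hat\pi_{t-}(\omega)$ has the form $(t,w,a,x)\in Y$ with $w=\lim w_k$ and $x=\lim z_{t-}(w_k)$, where the $w_k$ and $w$ satisfy \eqref{eq:past}. That condition already implies
\[
\one_{\sigma(w_k)<t}=\one_{\sigma(w)<t}=\one_{\sigma(\omega)<t}\quad\forall\sigma\in\T.
\]
Together with \eqref{eq:Y1} and (c), this gives \eqref{eq:U} with $<$ in place of $\le$. Choosing $l$ with $U_{n,l}(w)<t\le U_{n,l+1}(w)$, we get $x=z_{t-}(w)$ as before. Then $x\in\tilde S_t(\omega)$ by (a) and \eqref{eq:code}.
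\end{proof}

\section{Adapted càdlàg selections}\label{sec:sel}

We can now prove the first main result.

\begin{theorem}\label{thm:main}
Let $z$ be a selection of a constraint $(S,\tilde S)$. There is a mixture $y^r$ of adapted càdlàg processes such that
\begin{enumerate}
\item outside a single null set, $y^r\in D(S,\tilde S)$ for all $r\in[0,1]$;
\item for all optional integrands $h$ and predictable integrands $\tilde h$,
\[
\int_0^1h(y^r)dr=\op{[h(z)]},\qquad\int_0^1\tilde h(y^r_-)dr=\pp{[\tilde h(z_-)]}\qquad\text{a.s.e.}
\]
\end{enumerate}
In particular, a constraint that has a selection has an adapted selection.
\end{theorem}
\begin{proof}
Take $Y$, $\kappa$ and $\hat\pi$ from Theorem~\ref{thm:close}. Let $\hat y^r$ be the mixture that Theorem~\ref{thm:lift} associates with $\hat\pi$, and put $y^r=\kappa(\hat y^r)$. The inclusions for the supports give 1. The laws of $r\mapsto y^r_t$ and $r\mapsto y^r_{t-}$ are $\pi_t$ and $\pi_{t-}$ a.s.e., so 2 is \eqref{eq:law}.
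\end{proof}

When the constraint can be met only on a part of $\Omega$, the result takes the familiar form of a section theorem. Example~\ref{ex:eps} shows that the loss of $\epsilon$ is unavoidable.

\begin{theorem}\label{thm:section}
Let $(S,\tilde S)$ be a constraint. For every raw process $z$ and $\epsilon>0$, there is an adapted càdlàg $y$ with
\[
P\big(z\in D(S,\tilde S),\ y\notin D(S,\tilde S)\big)\le\epsilon.
\]
If the constraint is closed, then
\[
\sup_{y\text{ adapted}}P\big(y\in D(S,\tilde S)\big)=P\big(D(S,\tilde S)\ne\emptyset\big),
\]
and the supremum is attained when the right side is $1$.
\end{theorem}
\begin{proof}
The event $G=\{z\in D(S,\tilde S)\}$ is measurable, since its complement is the projection of a measurable set. Add an isolated point $\partial$ to $X$ and to all values of $S$ and $\tilde S$. The process that equals $z$ on $G$ and $\partial$ elsewhere is a selection of the new constraint. Apply Theorem~\ref{thm:close} to it. The set $Y'=\kappa^{-1}(X)$ is open and closed, and $M_t:=\hat\pi_t(Y')=P(G\mid\F_t)$. Let $\tau=\inf\{t\le T\mid M_t<\epsilon\}$.

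The process that equals $\hat\pi_t(\,\cdot\mid Y')$ for $t<\tau$ and $\hat\pi_t$ for $t\ge\tau$ is adapted and càdlàg. Take one member of the mixture given by Theorem~\ref{thm:lift}, apply $\kappa$, and replace $\partial$ by a fixed point of $X$. The resulting $y$ belongs to $D(S,\tilde S)$ almost surely on $\{\tau=\infty\}$, while
\[
P(G\cap\{\tau\le T\})=E[M_\tau\one_{\tau\le T}]\le\epsilon.
\]

For a closed constraint, Lemma~\ref{lem:count} and measurable selection give a raw process that belongs to $D(S,\tilde S)$ almost surely where this set is nonempty. The remaining claims follow from the first part and Theorem~\ref{thm:main}.
\end{proof}

Closedness serves only to choose the paths measurably in $\omega$. For general constraints we assume that such a choice is given.

For a closed constraint, the values and left limits that paths can reach are described by
\[
S^+_t:=\cl\{x_t\mid x\in D(S,\tilde S)\},\qquad S^-_t:=\cl\{x_{t-}\mid x\in D(S,\tilde S)\}.
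\]

\begin{theorem}\label{thm:castaing}
Let $(S,\tilde S)$ be closed and $D(S,\tilde S)\ne\emptyset$ almost surely. There are adapted selections $y^n$ such that
\[
S^-=\cl\{y^n_-\mid n\in\nn\}\ \text{ a.s.e.},\qquad S^+_\tau=\cl\{y^n_\tau\mid n\in\nn\}\ \text{ a.s.}
\]
for every stopping time $\tau\le T$. In particular, $S^-$ is indistinguishable from a predictable mapping. If $S^+=S$ a.s.e., then $S=\cl\{y^n\mid n\in\nn\}$ a.s.e.
\end{theorem}
\begin{proof}
Adapted selections exist by Theorem~\ref{thm:section}. Apply Lemma~\ref{lem:lind} to the family of all of them, and put $\Gamma=\cl\{y^n\}$ and $\tilde\Gamma=\cl\{y^n_-\}$. This is a closed constraint with $\Gamma\subseteq S^+$ and $\tilde\Gamma\subseteq S^-$ a.s.e. For any selection $z$ of $(S,\tilde S)$, Theorem~\ref{thm:main} gives
\[
P(z_\tau\notin\Gamma_\tau)=\int_0^1P(y^r_\tau\notin\Gamma_\tau)dr=0.
\]
By measurable selection, $S^+_\tau\subseteq\Gamma_\tau$ almost surely. In the same way, $S^-_\tau\subseteq\tilde\Gamma_\tau$ almost surely on $\{0<\tau\le T\}$ for every predictable $\tau$. Lemma~\ref{lem:count}, applied to $(X,\tilde\Gamma)$, turns this into $S^-\subseteq\tilde\Gamma$ a.s.e. The last claim follows by applying the optional section theorem to the optional set $\{S\ne\Gamma\}$.
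\end{proof}

With $\tilde S\equiv\reals^d$, predictability of $S^-$ is a hypothesis of \cite[Theorem~14]{pt18}, verified there for càdlàg and for solid mappings. By Theorem~\ref{thm:castaing}, it is automatic. The pathwise condition $S^+=S$ is characterized for convex values in \cite[Theorem~2]{pt22}.

\section{Interchange rules and conjugates}\label{sec:ir}

Let $(S,\tilde S)$ be a constraint, $h$ an optional integrand and $\tilde h$ a predictable integrand. Let $\mu$ and $\tilde\mu$ be nonnegative finite random measures on $[0,T]$ and $(0,T]$, optional and predictable respectively. For $x\in D$, put
\[
\hat f(x):=\int h(x)d\mu+\int\tilde h(x_-)d\tilde\mu+\delta_{D(S,\tilde S)}(x).
\]
Then $\hat F(z)=E\hat f(z)$ is defined for all raw processes. The integrands are not assumed to be convex or semicontinuous.

\begin{theorem}\label{thm:ir}
For every raw process $z$, there is an adapted càdlàg $y$ with $\hat F(y)\le\hat F(z)$. If the constraint is closed, then
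\[
\inf_{y\text{ adapted}}\hat F(y)=E\inf_{x\in D}\hat f(x).
\]
If, in addition, $\inf_D\hat f$ is almost surely finite and attained, then some adapted càdlàg process attains it almost surely.
\end{theorem}
\begin{proof}
We may assume $\hat F(z)<\infty$, so that $z$ is a selection. Theorem~\ref{thm:main} and Fubini's theorem give
\begin{equation}\label{eq:avg}
\int_0^1\hat F(y^r)dr=E\left[\int\op{[h(z)]}d\mu+\int\pp{[\tilde h(z_-)]}d\tilde\mu\right]=\hat F(z),
\end{equation}
so $\hat F(y^r)\le\hat F(z)$ for some $r$.

For a closed constraint, $\hat f$ is jointly measurable outside a null set by Lemma~\ref{lem:count}. Thus $m=\inf_D\hat f$ is measurable. If $Em<\infty$, measurable selection gives $z$ with $\hat f(z)\le m+\epsilon$, which proves the equality. For the last claim, replace $P$ by an equivalent measure under which $m$ is integrable, and select a minimizer $z$. The resulting $y$ satisfies $\hat f(y)\ge m$ and $E\hat f(y)\le Em$.
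\end{proof}

Let now $X=\reals^d$, and let $\D$ be a linear space of adapted càdlàg processes that contains the bounded ones. Let $\hat\M$ be a space of pairs $(u,\tilde u)$ of $\reals^d$-valued random measures, where $u$ is optional and $\tilde u$ is predictable and purely atomic on $(0,T]$. As in \cite{pt18}, we assume that $E[\int|y|d|u|+\int|y_-|d|\tilde u|]<\infty$ for all $y\in\D$, and we use the pairing
\[
\langle y,(u,\tilde u)\rangle=E\left[\int y\,du+\int y_-d\tilde u\right].
\]
The conjugate $\hat F^*$ and the subdifferential $\partial\hat F$ of convex analysis refer to this pairing. For $\hat f$, they refer to the pairing inside the expectation.

\begin{corollary}\label{cor:conj}
If the constraint is closed and $\hat F$ is finite at some $\bar y\in\D$, then
\[
\hat F^*(u,\tilde u)=E\hat f^*(u,\tilde u).
\]
For $y\in\dom\hat F$, we have $(u,\tilde u)\in\partial\hat F(y)$ if and only if $(u,\tilde u)\in\partial\hat f(y)$ almost surely.
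\end{corollary}
\begin{proof}
Let $g(x)=\int x\,du+\int x_-d\tilde u-\hat f(x)$, and let $m_n$ be the supremum of $g$ over the paths with $\sup_t|x_t-\bar y_t|\le n$. The $m_n$ are integrable and increase to $\hat f^*(u,\tilde u)$. Select $z$ with $|z-\bar y|\le n$ and $g(z)\ge m_n-1/n$.

Apply Theorem~\ref{thm:main} with the additional constraint $|y-\bar y|\le n$. Then $y^r\in\D$. The computation \eqref{eq:avg} also applies to the positive and negative parts of the linear terms, which are integrable. Hence
\[
Em_n-1/n\le Eg(z)=\int_0^1Eg(y^r)dr\le\hat F^*(u,\tilde u).
\]
Thus $E\hat f^*\le\hat F^*$, and the reverse inequality is clear. Since $g(y)\le\hat f^*(u,\tilde u)$, equality holds in expectation if and only if it holds almost surely. This is the second claim.
\end{proof}

\section{Local functionals of càdlàg processes}\label{sec:local}

This section determines which functionals have the form \eqref{eq:F}. The space $X$ is again Polish, and indistinguishable processes are identified. Let $\A$ be the algebra of sets $H\subseteq\Omega\times[0,T]$ whose indicator is adapted and càdlàg. Typical members are the stochastic intervals $[\sigma,\tau)$. The \emph{pasting} $[y,y']_H$ equals $y$ on $H$ and $y'$ elsewhere.

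Let $\D$ be a set of adapted càdlàg processes that is closed under pasting. A functional $F$ on $\D$ is \emph{local} if
\begin{equation}\label{eq:local}
F([y,y']_H)+F([y',y]_H)=F(y)+F(y')\qquad\forall y,y'\in\D,\ H\in\A.
\end{equation}
It is \emph{lower semicontinuous} if $F(y)\le\liminf F(y^n)$ whenever $\sup_t\rho(y^n_t,y_t)\to0$ in probability and, for some $y'\in\D$, $\rho(y^n,y)\le1+\rho(y',y)$ for all $n$. In Lemmas~\ref{lem:nu} and~\ref{lem:upper}, $F:\D\to[0,\infty]$ is local and lower semicontinuous, and $\inf F=0$. By \eqref{eq:local}, $\dom F$ is closed under pasting.

Let $\Xi$ be the disjoint union of $\Omega\times[0,T]$ and $\Omega\times(0,T]$. We regard a càdlàg process $y$ as the function on $\Xi$ that equals $y$ on the first copy and $y_-$ on the second. In particular, $\A$ becomes an algebra of subsets of $\Xi$. Let $\Sigma$ be the $\sigma$-algebra it generates, and put $c(H)=P(H(\omega)\ne\emptyset)$. We need two observations.
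\begin{enumerate}
\item[(i)] For a real adapted càdlàg $v$ and $a<b$, there is $H\in\A$ with $\{v\le a\}\subseteq H\subseteq\{v<b\}$. One can take a level set of a step approximation. In particular, adapted càdlàg processes are $\Sigma$-measurable.
\item[(ii)] If sets $H_n\in\A$ cover $\Xi$ a.s.e., then $c(\Xi\setminus\bigcup_{n\le N}H_n)\to0$. Indeed, for almost every $\omega$, each $t$ has a neighborhood covered by two of the $H_n(\omega)$, and $[0,T]$ is compact.
\end{enumerate}

\begin{lemma}\label{lem:nu}
For $y\in\dom F$, the formula
\begin{equation}\label{eq:nu}
\nu_y(H)=\sup_{y'\in\dom F}\{F([y,y']_H)-F(y')\},\qquad H\in\A,
\end{equation}
extends to a measure on $\Sigma$ with total mass $F(y)$. The number $\nu_y(H)$ depends only on the values of $y$ on $H$, and $\nu_y(H_n)\to0$ whenever $c(H_n)\to0$.
\end{lemma}
\begin{proof}
Denote the expression in braces by $m_{y'}(H)$. By \eqref{eq:local}, it equals $F(y)-F([y',y]_H)$. It therefore depends only on the values of $y$ and $y'$ on $H$. For disjoint $H$ and $K$, applying \eqref{eq:local} to $[y',y]_H$ and $[y',y]_K$ with the set $H$ gives
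\[
m_{y'}(H\cup K)=m_{y'}(H)+m_{y'}(K).
\]
By pasting, $y'$ can be chosen independently on $H$ and on $K$, so $\nu_y$ is additive. It is nonnegative, as the choice $y'=y$ shows, and $\nu_y(\Xi)=F(y)$.

Let $c(H_n)\to0$ and $y'\in\dom F$. Then
\[
\nu_y(H_n)=\nu_{[y,y']_{H_n}}(H_n)\le F([y,y']_{H_n})=F(y)+F(y')-F([y',y]_{H_n}).
\]
Lower semicontinuity gives $\limsup\nu_y(H_n)\le F(y')$, which is arbitrarily small. By (ii), $\nu_y$ is thus countably additive on $\A$, and it extends to $\Sigma$.
\end{proof}

In particular, the measures $\nu_y$ do not charge evanescent sets.

\begin{lemma}\label{lem:upper}
Let $y^n\in\dom F$ and $\nu_{y^n}=g_n\theta$, where $\theta$ is a finite measure on $\Sigma$ and the $g_n\ge0$ are finite. Define on $\Xi\times X$
\begin{equation}\label{eq:k}
k(x):=\sup_{\epsilon>0}\inf\{g_n\mid\rho(y^n,x)<\epsilon\}.
\end{equation}
If $y\in\D$ and $y\in\cl\{y^n\mid n\in\nn\}$ on $\Xi$ a.s.e., then $F(y)\le\int k(y)d\theta$.
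\end{lemma}
\begin{proof}
Let $0<\epsilon<1/2$. By (i), there are $H_n\in\A$ with
\[
\{\rho(y^n,y)\le\epsilon\}\subseteq H_n\subseteq\{\rho(y^n,y)<2\epsilon\}.
\]
By (ii) and Lemma~\ref{lem:nu}, we can fix $M$ such that $R:=\Xi\setminus\bigcup_{n\le M}H_n$ satisfies $c(R)<\epsilon$ and $\nu_{y^1}(R)<\epsilon$. For $N\ge M$, let $\gamma_N$ be, at each point outside $R$, the minimum of the $g_n$ over those $n\le N$ for which $H_n$ contains the point. These functions are integrable and decrease to a limit that is at most $k(y)$. Fix $N$ with $\int_{R^c}\gamma_Nd\theta\le\int k(y)d\theta+\epsilon$.

There is a $\Sigma$-measurable partition of $R^c$ into sets $B_n\subseteq H_n$, $n\le N$, with $\gamma_N=g_n$ on $B_n$. Approximate the $B_n$ by sets of $\A$ in the measure $\sum_{n\le N}\nu_{y^n}$. Intersect the $n$th set with $H_n\setminus R$, make the sets disjoint, and assign each remaining point of $R^c$ to the first $H_n$ that contains it. If the approximation is close enough, this gives a partition of $R^c$ into sets $K_n\in\A$ with
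\[
K_n\subseteq H_n,\qquad\sum_{n\le N}\nu_{y^n}(K_n)\le\int_{R^c}\gamma_Nd\theta+\epsilon.
\]
Let $y^\epsilon$ equal $y^n$ on $K_n$ and $y^1$ on $R$. By Lemma~\ref{lem:nu},
\[
F(y^\epsilon)=\sum_{n\le N}\nu_{y^n}(K_n)+\nu_{y^1}(R)\le\int k(y)d\theta+3\epsilon.
\]
We have $\rho(y^\epsilon,y)<2\epsilon$ outside $R$ and $\rho(y^\epsilon,y)\le1+\rho(y^1,y)$ everywhere. Letting $\epsilon\to0$, the claim follows from lower semicontinuity.
\end{proof}

The next two theorems form the second main result.

\begin{theorem}\label{thm:local}
A functional $F:\D\to[0,\infty]$ with $\inf F=0$ is local and lower semicontinuous if and only if it has the form \eqref{eq:F}, where $h$ and $\tilde h$ are normal integrands, $S=\cl\dom h$, $\tilde S=\cl\dom\tilde h$, the measures have integrable total mass, and $\tilde\mu$ is purely atomic. If $X=\reals^d$ and both $\D$ and $F$ are convex, the integrands can be taken convex.
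\end{theorem}
\begin{proof}
A functional of this form satisfies \eqref{eq:local}, since the identity holds pointwise on $\Xi$. It is lower semicontinuous by Fatou's lemma, applied along subsequences that converge uniformly almost surely. We prove the converse.

By Lemma~\ref{lem:lind}, there are $y^n\in\dom F$ such that every $y\in\dom F$ lies in $\cl\{y^n\}$ on $\Xi$ a.s.e. Put
\[
\theta=\sum_n2^{-n}\frac{\nu_{y^n}}{1+F(y^n)}.
\]
We claim that $\nu_y\ll\theta$ for every $y\in\dom F$. Let $\theta(B)=0$. Apply Lemma~\ref{lem:upper} to the sequence $(y,y^1,y^2,\dots)$ and the measure $\theta+\nu_y$, choosing the densities of the $\nu_{y^n}$ to vanish on $B$. The resulting $k(y)$ is at most the density of $\nu_y$, and it vanishes on $B$ a.s.e. Hence $\nu_y(\Xi)=F(y)\le\nu_y(B^c)$, so $\nu_y(B)=0$.

Write $\nu_y=g_y\theta$ and $g_n=g_{y^n}$. Keeping $\theta$ fixed, enlarge the sequence $(y^n)$ so that, for each $O$ in a countable base of $X\times\reals$, it realizes the $\theta$-essential union of the sets $\{(y,g_y)\in O\}$, $y\in\dom F$. Define $k$ by \eqref{eq:k}. Then
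\begin{equation}\label{eq:epi}
\epi k=\cl\bigcup_n\{y^n\}\times[g_n,\infty),\qquad\Gamma:=\cl\dom k=\cl\{y^n\}.
\end{equation}
For $y\in\dom F$, we have $y\in\Gamma$ a.s.e.\ and $(y,g_y)\in\epi k$ $\theta$-a.e., so $\int k(y)d\theta\le F(y)$. Together with Lemma~\ref{lem:upper}, this shows that $F(y)=\int k(y)d\theta$ if $y\in\Gamma$ a.s.e., and that $F(y)=\infty$ otherwise.

The traces of $\Sigma$ on the two copies are $\O$ and $\P$. By \eqref{eq:epi}, the restrictions $h$ and $\tilde h$ of $k$ are thus normal integrands, optional and predictable respectively. It remains to split $\theta$. For a predictable time $\tau>0$ announced by $(\tau_m)$, the graph of $\tau$ in the second copy is
\[
[\tau-]:=\bigcap_m[\tau_m,\tau)\in\Sigma.
\]
Let $L$ be a countable union of such sets with maximal $\theta$-measure. The restriction of $\theta$ to $L$ is a measure on $\P$ carried by countably many graphs.

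The two traces of a set in $\Sigma$ differ only within countably many graphs of stopping times, since this holds on $\A$. A set in $\Sigma$ whose first trace is empty is therefore a thin predictable set, and so a countable union of sets $[\tau-]$. Its part outside $L$ is $\theta$-null by maximality. Hence the restriction of $\theta$ to $L^c$ depends only on first traces, and it defines a measure on $\O$.

Neither measure charges evanescent sets. By the Doléans theorem \cite[VI.65]{dm82}, they have the forms $A\mapsto E\int\one_Ad\mu$ and $A\mapsto E\int\one_Ad\tilde\mu$, with $\mu$ optional and $\tilde\mu$ predictable and purely atomic. This gives \eqref{eq:F}.

If $F$ is convex, then so is $y\mapsto\nu_y$, by \eqref{eq:nu}. Make the sequence $(y^n)$ closed under midpoints, and set all $g_n$ to zero on the $\theta$-null set where some midpoint inequality for the densities fails. Then $\epi k$ is convex.
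\end{proof}

Applied to an indicator function, the theorem says that a nonempty subset of $\D$ that is closed under pasting and under the above convergence consists exactly of the selections in $\D$ of a closed constraint. This is the càdlàg form of the description of decomposable sets in \cite{hu77}.

Let now $X=\reals^d$, with $\D$ and $\hat\M$ as in Section~\ref{sec:ir} and $\D$ closed under pasting. Write $u=u^a+u^s$ for the Lebesgue decomposition with respect to $\mu$, and $\sigma_S$ for the support function of $S$. Put
\[
J_{h^*}(u)=\int h^*(du^a/d\mu)d\mu+\int\sigma_S(du^s/d|u^s|)d|u^s|,
\]
and define $J_{\tilde h^*}$ from $\tilde h$, $\tilde\mu$ and $\tilde S$ in the same way.

\begin{theorem}\label{thm:conj}
Let $F:\D\to[0,\infty]$ be local and lower semicontinuous with $\inf F=0$. For the integrands and measures constructed in Theorem~\ref{thm:local},
\[
F^*(u,\tilde u)=E\left[J_{h^*}(u)+J_{\tilde h^*}(\tilde u)\right].
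\]
For $y\in\dom F$, we have $(u,\tilde u)\in\partial F(y)$ if and only if, almost surely,
\begin{align*}
du^a/d\mu&\in\partial h(y)\ \ \mu\text{-a.e.},&du^s/d|u^s|&\in\partial\delta_S(y)\ \ |u^s|\text{-a.e.},\\
d\tilde u^a/d\tilde\mu&\in\partial\tilde h(y_-)\ \ \tilde\mu\text{-a.e.},&d\tilde u^s/d|\tilde u^s|&\in\partial\delta_{\tilde S}(y_-)\ \ |\tilde u^s|\text{-a.e.}
\end{align*}
\end{theorem}
\begin{proof}
Equip the two copies in $\Xi$ with $\O$ and $\P$. Let $\eta$ be the finite measure induced by $\mu+|u|$ on the first copy and by $\tilde\mu+|\tilde u|$ on the second. Its second part is carried by countably many sets $[\tau-]\in\Sigma$, so every measurable set agrees $\eta$-a.e.\ with a set in $\Sigma$. Let $a$ and $b$ be the densities of $(\mu,\tilde\mu)$ and $(u,\tilde u)$ with respect to $\eta$. For $y\in\dom F$, with the convention $0\cdot\infty=0$,
\[
\langle y,(u,\tilde u)\rangle-F(y)=\int\psi_y\,d\eta,\qquad\psi_y:=y\cdot b-a\,k(y).
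\]
By \eqref{eq:epi}, $\psi:=\sup_n\psi_{y^n}$ equals $a\,k^*(b/a)$ where $a>0$ and $\sigma_\Gamma(b)$ where $a=0$. Thus $\psi_y\le\psi$ $\eta$-a.e., and $\int\psi\,d\eta$ is the right side of the asserted formula.

Partition $\Xi$ according to which of $\psi_{y^1},\dots,\psi_{y^N}$ is largest. Approximating this partition by one in $\A$ and pasting the $y^n$ along it gives
\[
F^*(u,\tilde u)\ge\int\max_{n\le N}\psi_{y^n}d\eta.
\]
The formula follows by monotone convergence. Finally, $(u,\tilde u)\in\partial F(y)$ means that $\psi_y=\psi$ $\eta$-a.e., which is equivalent to the four inclusions.
\end{proof}

The solid spaces of \cite{pt18} are closed under pasting. On them, $\sigma(\D,\hat\M)$-lower semicontinuity implies the semicontinuity used here, by dominated convergence. A proper $\sigma(\D,\hat\M)$-lower semicontinuous convex function has a continuous affine minorant, and continuous affine functions are local. After subtracting such a function, Theorems~\ref{thm:local} and~\ref{thm:conj} therefore apply to every proper closed convex local functional on these spaces.

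\section{Applications and counterexamples}\label{sec:ex}

Theorem~\ref{thm:main} is an implicit function theorem for càdlàg processes. If $g$ is $\O\otimes\B(X)$-measurable and the equation $g_t(z_t)=0$, $t\in[0,T]$, has a raw solution, then it has an adapted one. The same holds for strict inequalities and for conditions such as $g_t(z_t)\ne0$. In the examples below, $\tilde S\equiv X$.

\begin{example}[Principal components]
Let $A$ be an optional process of symmetric matrices. If almost every path of $A$ has a càdlàg orthonormal eigenbasis, then $A$ has an adapted càdlàg orthonormal eigenbasis.
\end{example}
\begin{proof}
Let $X$ be the orthogonal group and $S_t=\{Q\in X\mid Q^\top A_tQ\text{ is diagonal}\}$. A compact set meets $S_t$ if and only if the norm of the off-diagonal part has minimum zero on it. This condition is optional, and open sets in $X$ are $\sigma$-compact. The constraint is thus closed, and Theorem~\ref{thm:section} applies.
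\end{proof}

The remaining examples mark the limits of the results in Section~\ref{sec:sel}.

\begin{example}[Progressive sets]
Theorem~\ref{thm:main} fails for progressive $S$, even with convex values.
\end{example}
\begin{proof}
In the filtration of a Brownian motion, let $G^+$ and $G^-$ be the progressive sets of starting times of positive and negative excursions. Let $S$ equal $(0,\infty)$ on $G^+$, $(-\infty,0)$ on $G^-$ and $\reals$ elsewhere. On an excursion interval $[g,g')$, let $z$ be $g'-g$ times the sign of the excursion, and let $z=0$ elsewhere. On $[0,T]$ this is a uniform limit of step processes, so it is a selection.

Suppose that $y$ is an adapted selection. By the strong Markov property, $G^+\cup G^-$ avoids stopping times, so $y$ does not jump there. The predictable set $\{y_->0\}$ then contains $G^+\cap(0,T]$ and misses $G^-$. By the compensation formula \cite[XII.2]{ry99}, however, the expected number of excursions of length above $1$ that start in a predictable set is the same for both signs. This is a contradiction.
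\end{proof}

\begin{example}[Continuous paths]
Let $T=2$, and let the only randomness be a fair sign $\xi$ revealed at time $1$. Put $S_t=\{-1,1\}$ for $t<2$ and $S_2=\{\xi\}$. This predictable mapping has the continuous selection $z\equiv\xi$, but no adapted continuous selection.
\end{example}

In the last two examples, $T=1$, $t_k=1-1/k$ and $S_1=X=\reals$.

\begin{example}\label{ex:eps}
One cannot take $\epsilon=0$ in Theorem~\ref{thm:section}.
\end{example}
\begin{proof}
Let $N$ take every value in $\nn\cup\{\infty\}$ with positive probability. Put $S_t=[N\wedge k,\infty)$ on $[t_k,t_{k+1})$, and use the filtration generated by $S$. The constant path $N$ stays in $S$ on $\{N<\infty\}$. An adapted $y$ that does so almost surely satisfies $y_{t_k}\ge k$ on the atom $\{N\ge k\}$ of $\F_{t_k}$. It then has no left limit at $1$ on $\{N=\infty\}$.
\end{proof}

\begin{example}[The role of the probability]
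For sequences $\alpha,\beta$ in $[0,1]$, let $S_t=\{\alpha_k,2+\beta_k\}$ on $[t_k,t_{k+1})$. A càdlàg selection exists whenever $\alpha$ or $\beta$ converges. No rule produces one in all these cases if its value at $t_k$ may depend only on the first $k$ terms of the sequences.
\end{example}
\begin{proof}
Given such a rule, we build $\alpha$ and $\beta$ in rounds. In an odd round $n$, let $\beta$ be zero and let $\alpha$ alternate between $0$ and $1/n$. If this went on forever, a càdlàg selection would have to end on the upper point. The rule therefore chooses the upper point at some step of the round. At that step, begin round $n+1$ with the roles of $\alpha$ and $\beta$ exchanged. Both sequences tend to zero, but the rule changes sides infinitely often.
\end{proof}

\section{Appendix}

The first lemma adapts the proof of \cite[Theorem~7]{pt18}. Complements of basic open sets replace the half-spaces used there, and the times for the left limits are made predictable.

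\begin{lemma}\label{lem:count}
For a closed constraint, there are random times $\tau_k$ and predictable times $\tilde\tau_k>0$ with the following property. Outside a null set, a path $x\in D$ belongs to $D(S,\tilde S)$ if and only if $x_{\tau_k}\in S_{\tau_k}$ whenever $\tau_k\le T$, and $x_{\tilde\tau_k-}\in\tilde S_{\tilde\tau_k}$ whenever $\tilde\tau_k\le T$. In particular, outside that null set, the graph of $D(S,\tilde S)$ is $\F\otimes\B(D)$-measurable.
\end{lemma}
\begin{proof}
Fix $O$ in a countable base of $X$, and let $A=\{\tilde S\cap O=\emptyset\}$. For rationals $0\le a<b$, the predictable section theorem gives countably many predictable times with graphs in $A\cap(a,b]$ such that, almost surely on the projection of that set, one of them is finite. Add the debut $\sigma_a$ of $A\cap(a,T]$, restricted to the event that it belongs to this set. Its graph $(A\cap(a,T])\setminus(\sigma_a,T]$ is predictable, so it is a predictable time.

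A point $t>0$ of $A(\omega)$ is either a limit of smaller points of $A(\omega)$, or the first point of $A(\omega)$ after some rational. Almost surely, each such $t$ is therefore a limit of chosen times that do not exceed $t$.

If $x_{t-}\notin\tilde S_t$, there is an $O$ with $x_{t-}\in O$ and $t\in A$. By left continuity of $x_-$, we have $x_{\tau-}\in O$ at one of the chosen times $\tau\in A$, and then $x_{\tau-}\notin\tilde S_\tau$. For $S$, reverse time, use the constant filtration $\F$, and add the time $T$.
\end{proof}

The second lemma is a variant of Dellacherie's theorem on essential suprema of processes \cite{del78}.

\begin{lemma}\label{lem:lind}
A nonempty family $\K$ of raw processes contains a sequence $(y^n)$ such that every $y\in\K$ satisfies $y\in\cl\{y^n\mid n\in\nn\}$ and $y_-\in\cl\{y^n_-\mid n\in\nn\}$ a.s.e.
\end{lemma}
\begin{proof}
Any family of extended real random variables has a countable subfamily such that each member is, at almost every $\omega$, at least as large as some member of the subfamily. To get it, first realize the essential infimum, and then the essential union of the events on which a member equals that infimum.

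For $O$ in a countable base and $q\in(\mathbb Q\cap[0,T])\cup\{T\}$, put
\begin{align*}
\alpha(y)&=\inf\{a\in[0,q]\mid y_t\in\cl O\ \ \forall t\in[a,q]\},\\
\beta(y)&=\inf\{t\in[q,T]\mid y_t\notin\cl O\}\wedge T.
\end{align*}
Apply the observation to the families $\alpha(y)$ and $-\beta(y)$, $y\in\K$, and collect the processes obtained for all $O$ and $q$.

Let $y\in\K$ and discard the corresponding null sets. If $y_t\in O$, then $\alpha(y)\le t$ for some $q\ge t$. Hence $\alpha(y^n)\le t$ for some $n$, and $y^n_t\in\cl O$ by right continuity. If $y_{t-}\in O$, then $\beta(y)\ge t$ for some $q<t$. Hence $\beta(y^n)\ge t$ for some $n$, and $y^n_{t-}\in\cl O$. Since $O$ is arbitrary, the claim follows.
\end{proof}

\end{document}
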